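# The Threshold for Quadratic Speedup of Explicit-Metric Facility Location in the $k$-Machine Model Is 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Inamdar, Pai and Pemmaraju (OPODIS 2018) approximated facility location with outliers within a constant factor in $\tilde O(n/k)$ rounds of the $k$-machine model. They asked whether this can be improved when the metric is explicit and each client only has to learn which facility serves it. This paper shows that a speedup quadratic in $k$ is possible at every factor above 3 and, for polynomially large $k$ below $\sqrt n$, at no factor below 3. For $n$ facilities and $n$ clients placed at random, polynomially bounded integer costs, and any fixed $\varepsilon>0$, the results are:

- **Above 3.** With an explicit metric, Facility Location and Facility Location with Penalties have randomized $(3+\varepsilon)$-approximations running in $\tilde O(n/k^2)$ rounds. This is optimal up to polylogarithmic factors.
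- **Below 3.** For $k\le\sqrt n/\log^2 n$, every randomized $(3-\varepsilon)$-approximation needs $\tilde\Omega(n/k^{31/16})$ rounds. This also holds for Robust Facility Location and for implicit metrics.
- **Shortest paths.** For $\log^{40}n\le k\le\sqrt n/\log^2 n$, the same bound holds for computing, with high probability, $(3-\varepsilon)$-approximate single-source distances, or exact distances in an unweighted graph. In this model, shortest paths are therefore polynomially harder than connectivity and minimum spanning tree.

## 1 Introduction

An instance of *Metric Facility Location* (FacLoc) has a set $F$ of facilities with opening costs $f_i$, a set $C$ of clients, and metric connection costs $c_{ij}$. A solution opens some facilities, assigns every client to an open one, and pays the opening and connection costs. Charikar et al. [4] introduced two versions with outliers.

- **FacLoc with Penalties:** client $j$ may be left unassigned at cost $p_j$.
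- **Robust FacLoc:** only a prescribed number of clients must be assigned.

We take $|F|=|C|=n$ and assume that all costs are nonnegative integers bounded by $n^{O(1)}$.

In the **$k$-machine model** of Klauck et al. [9], each facility and client is placed on one of $k\ge2$ machines, independently and uniformly at random, together with its opening cost or penalty. In each synchronous round, every machine may send $B=\mathrm{polylog}(n)$ bits to every other machine. Local computation is free, round bounds are worst-case, and error probabilities are over the placement and the coins. The metric can be given in two ways.

- **Explicit metric:** $c_{ij}$ is known to the hosts of $i$ and $j$.
- **Implicit metric:** it is the shortest-path metric of a weighted graph, and each edge is known to the hosts of its endpoints.

At the end, each facility must know whether it is open, and each assigned client must know its facility. The client pays the distance to that facility. The notation $\tilde O$ and $\tilde\Omega$ hides polylogarithmic factors, and $\tilde O$ also hides an additive polylogarithmic term. We write whp for "with probability $1-n^{-\Omega(1)}$".

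The central question in this model is how running time falls with $k$. Connectivity and minimum spanning tree take $\tilde O(n/k^2)$ rounds, provided each tree edge need only be known to some machine [13]. For clustering and distances, the published speedup is linear. Bandyapadhyay et al. [2] obtained $\tilde O(n/k)$ rounds for constant-factor FacLoc and for $(1+\varepsilon)$-approximate single-source distances. Inamdar, Pai and Pemmaraju [7] obtained the same bound for both outlier problems.

The matching lower bound in [2] needs an implicit metric, and it requires each open facility to learn all of its clients. The closing question of [7] is whether $\tilde O(n/k)$ can be beaten without these two assumptions.

### 1.1 Main Results

**Theorem 1.** *For every fixed $\varepsilon>0$, FacLoc and FacLoc with Penalties with an explicit metric can be approximated within $3+\varepsilon$ in $\tilde O(n/k^2)$ rounds, whp.*

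No polynomial approximation factor can be achieved substantially faster (Lemma 9). The main result of the paper is that the factor 3 cannot be lowered at this speed.

**Theorem 2.** *Fix $0<\varepsilon<1$ and let $k\le\sqrt n/\log^2n$. An algorithm that approximates FacLoc, FacLoc with Penalties or Robust FacLoc within $3-\varepsilon$ with probability $2/3$ needs $\tilde\Omega(n/k^{31/16})$ rounds. This holds for both explicit and implicit metrics.*

**Theorem 3.** *Fix $0<\varepsilon<1$ and let $\log^{40}n\le k\le\sqrt n/\log^2n$. Suppose that every vertex of an undirected $n$-vertex graph must learn its distance from a source, whp. Then $\tilde\Omega(n/k^{31/16})$ rounds are needed, both for exact distances in unweighted graphs and for $(3-\varepsilon)$-approximate distances with nonnegative weights.*

The $\tilde\Omega(n/k)$ bound for shortest-path trees in [9] requires both endpoints to learn every tree edge. It applies equally to arbitrary spanning trees and says nothing about distances.

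The lower bounds in [2, 9, 11, 13, 14] measure the information that crosses one cut of the network, often the cut around one machine. This cannot work for our instances. For any set of $t\le k/2$ machines, they can be solved with only $\tilde O(tn/k)$ bits crossing its $\Omega(tk)$ links. The $\tilde\Omega(nk)$ communication bounds of Phillips, Verbin and Zhang [15] do not apply either. They concern edges distributed among the players, whereas here the hosts of both endpoints always know an edge.

In our instances, most clients have a few free facilities hidden among many nearby expensive ones. The proof has three steps.

1. We delete a few machines and perturb a few links so as to maximize a potential. After this, the behavior of a typical machine depends only mildly on the edges it shares with any one other machine.
2. We show that the rest of the network cannot usefully coordinate more than a small fraction of the pairs of machines.
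3. For a typical pair, we write its success probability as a polynomial in the density of hidden edges. The first two steps limit the growth of this polynomial, and this gives a contradiction.

Several ingredients come from earlier work.

- Step 3 follows the polynomial method for set disjointness of Razborov [17], with the high-order zero used by Klauck, Špalek and de Wolf [10]. See Sherstov [19] for the multiparty setting.
- Lemma 11 is a higher-moment form of the argument of Babai, Nisan and Szegedy [1]. Lemma 12 uses conditioning to remove correlation, as in Raghavendra and Tan [16].
- Connection costs in $\{1,3\}$ go back to Guha and Khuller [6].
- The algorithm builds on the primal-dual method of Jain and Vazirani [8]. It uses the time-outs of [4], geometric steps as in Blelloch and Tangwongsan [3], and random ranks as in Cohen [5]. Its additional ideas are to run this method on a stratified sample of the clients, and to protect unsampled clients by a bulk-opening rule.

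## 2 A Sequential Algorithm for Facility Location with Penalties

It suffices to treat the penalty version. For FacLoc, set every penalty to $\max f_i+\max c_{ij}$. A client left paying this penalty can instead open an arbitrary facility and connect to it.

Assume $\varepsilon\le1/4$. With large constants $c_1,c_3$ and a small constant $c_2$, put

$$K=\frac{c_1\log n}{\varepsilon},\qquad \xi=\frac{c_2\varepsilon}{K\log n},\qquad \gamma=\varepsilon\xi,\qquad m=\Big\lceil\frac{c_3\log n}{\xi^2}\Big\rceil .$$

Phase $t$ has radius $r_t=n^{-2}(1+\gamma)^t$ and length $\Delta_t=r_{t+1}-r_t=\gamma r_t$. The *ball* of client $j$ in this phase is $\{i\in F:c_{ij}\le r_t\}$.

> **Algorithm 1.** All clients start active. For $t=0,1,\dots$, while active clients remain:
>
> 1. **Time-out.** Active clients with $p_j\le r_t$ retire. Let $A_t$ be the set of clients still active.
> 2. **Grouping.** Give the facilities fresh random ranks in $[0,1]$. For a client of $A_t$ with a nonempty ball, its *hub* is the lowest-ranked facility in the ball, and its *class* is $\lfloor\log_2(\text{size of the ball})\rfloor$. Clients with the same hub and class form a *group*.
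> 3. **Sampling.** Each group $Z$ draws $m$ of its members, called *scouts*, uniformly with replacement. Let $s(Z,i)$ be the fraction of its scouts whose ball contains $i$. Facility $i$ *touches* $Z$ if $s(Z,i)>0$.
> 4. **Bulk opening.** All groups start unserved. Repeat for $q=\lceil\log_2n\rceil,\dots,0$. Call $i$ *eligible* if the unserved groups it touches have more than $Kf_i/r_t$ members in total. Open each eligible facility with probability $2^{-q}$. Each unserved group touched by a facility just opened becomes *served*, and its members retire with one such facility as a *candidate*.
> 5. **Payment.** Each of the $m$ scouts of an unserved group $Z$ creates a *token* of value $\Delta_t|Z|/m$. The token is offered to every facility in the scout's ball that was not tight before this step. A facility is *tight* once the tokens offered to it, over all phases, have total value at least $f_i$.
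> 6. **Freezing.** An unserved group $Z$ is *heavy* if $s(Z,i)\ge2\xi$ for some tight $i$, and *light* otherwise. A heavy group picks one such $i$. Its members within distance $r_t$ of $i$ retire with *witness* $i$.
>
> **Post-processing.** Open a maximal set $I$ of tight facilities such that no token was offered to two of them. Each tight facility has a *representative* in $I$, which is itself or a facility with which it shares a token. A client with a witness takes the witness's representative as a candidate. If some token of a group was offered to a facility of $I$, all members of that group take one such facility as a candidate. Every client connects to its nearest candidate, or pays its penalty if it has none.

There are $L=O(\gamma^{-1}\log n)$ phases, which is polylogarithmic.

### 2.1 Analysis of the Algorithm

We begin with three claims about a single phase.

**Claim 4.** *If $i$ touches $Z$, then every member of $Z$ is within $3r_t$ of $i$.*

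*Proof.* Go from the member to the hub, then to a scout whose ball contains $i$, then to $i$. ∎

**Claim 5.** *Whp, there are $O(2^{-q}n\log n)$ groups of each class $q$. Hence the balls of all scouts have total size $\tilde O(n)$.*

*Proof.* Whp, every ball of size at least $2^q$ contains a facility of rank $O(2^{-q}\log n)$, and only $O(2^{-q}n\log n)$ facilities have such a rank. A group of class $q$ has $m$ scouts, each with a ball of size less than $2^{q+1}$. ∎

**Claim 6.** *After Step 4, the unserved groups touched by any facility $i$ have at most $Kf_i/r_t$ members in total. Whp, the facilities opened in Step 4 cost at most $\varepsilon r_t$ per client served in that step.*

*Proof.* Eligibility can only be lost during the step. Iteration $q=0$ opens every facility that is still eligible, which gives the first statement.

A group touched by more than $c2^q\log n$ eligible facilities in iteration $q$ is served in that iteration whp, for a large constant $c$. So whp, at the start of each iteration $q$, every unserved group is touched by $O(2^q\log n)$ eligible facilities. This is trivial for the first iteration. Whp only $O(\log n)$ of these facilities open.

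An opened facility costs less than $r_t/K$ per member of the unserved groups it touches. Each served client is therefore charged $O(\log n)\,r_t/K\le\varepsilon r_t$. ∎

Let $v_j=r_t$ for the first $t$ with $j\notin A_t$, and put $V=\sum_jv_j$. Then

$$V=\frac1n+\sum_t\Delta_t|A_t|. \tag{1}$$

**Lemma 7.** *Whp, the solution costs at most $(3+\varepsilon)V$.*

*Proof.* By Claim 6, bulk openings cost at most $\varepsilon V$.

Call a group *paying* if one of its tokens was offered to a facility of $I$. Let $y_j$ be the sum of $\Delta_t$ over the phases in which $j$ belongs to a paying group. The facilities of $I$ are tight and have disjoint token sets, and the tokens of a group $Z$ have total value $\Delta_t|Z|$. Thus $\sum_{i\in I}f_i\le\sum_jy_j$. It remains to show that $y_j$ plus the connection cost or penalty of $j$ is at most $3v_j$.

- **Case 1: $y_j>0$.** Let $t$ be the first phase in which the group of $j$ is paying. Then $y_j\le v_j-r_t$, and $j$ has a candidate within $3r_t$ by Claim 4. The total is at most $v_j+2r_t\le3v_j$.
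- **Case 2: $y_j=0$ and $j$ retires in Step 4 of phase $t$.** It has a candidate within $3r_t\le3v_j$.
- **Case 3: $y_j=0$ and $j$ retires with witness $i$ in phase $t$.** All tokens offered to $i$ come from phases up to $t$. So the representative of $i$ is within $2r_t$ of $i$, and within $3r_t$ of $j$.
- **Case 4: $y_j=0$ and $j$ times out.** It has no candidate and pays $p_j\le v_j$. ∎

The values $v_j$ need not form a feasible dual solution, since the sample can miss individual clients. We compare them with one optimal solution instead.

**Lemma 8.** *Whp, $(1-2\varepsilon)V\le(1+\varepsilon)\mathrm{OPT}+1/n$.*

*Proof.* Fix an optimal solution. Let $F^*$ be its set of open facilities, and let $o_j$ be the connection cost or penalty that it pays for $j$. Call $j\in A_t$ *late* in phase $t$ if $o_j\le r_t$. Since $p_j>r_t$, the ball of a late client contains a facility of $F^*$. In particular, a late client belongs to a group.

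The phases in which $j$ is not late contribute at most $(1+\gamma)o_j$ to (1). We now bound the contribution of late clients.

By Hoeffding's inequality, whp the scouts of every group estimate the following within $\pm\xi$: the fraction of its members that are late and, for each $i$, the fraction whose ball contains $i$.

In a served or heavy group, at least a $\xi$ fraction of the members retire in the current phase. Its contribution is at most $\Delta_t|Z|$, which is at most $\gamma r_t/\xi=\varepsilon r_t$ per retiring member. These groups contribute at most $\varepsilon V$ in total.

A light group $Z$ has at most $|Z|\big(\xi+\sum_{i\in F^*}s(Z,i)\big)$ late members. The terms $\xi|Z|$ contribute at most $\xi V\le\varepsilon V$. For a fixed $i\in F^*$, split the sum

$$\sum_t\ \sum_{Z\text{ light}}\Delta_t|Z|\,s(Z,i)$$

according to whether $i$ is tight at the end of phase $t$.

- In phases where it is not, these amounts were offered to $i$. They total at most $f_i$.
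- In each other phase, every light group has $s(Z,i)<2\xi$. By Claim 6, the phase contributes at most $2\xi\gamma Kf_i$. The total is at most $2\xi\gamma KLf_i\le\varepsilon f_i$, by the choice of $\xi$.

Altogether, $V\le 1/n+(1+\gamma)\sum_jo_j+2\varepsilon V+(1+\varepsilon)\sum_{i\in F^*}f_i$. ∎

By Lemmas 7 and 8, the cost is $(3+O(\varepsilon))\mathrm{OPT}+O(1/n)$. Costs are integers, so the additive term can be dropped, even when $\mathrm{OPT}=0$.

## 3 Distributed Facility Location: Explicit Metric

### 3.1 The $k$-Machine Algorithm

Put $X=n/k+k$. If each machine has $\tilde O(X)$ words to send and to receive, randomized routing delivers them in $\tilde O(X/k)=\tilde O(n/k^2)$ rounds whp [11, Claim 3].

This gives an *aggregation* primitive, using random proxies as in [13]. Suppose each machine holds one value for each of $\tilde O(X)$ keys. Hash each key to a proxy machine, which collects the values for that key and returns their sum or minimum. A key has at most $k\le X$ holders, so each proxy has load $\tilde O(X)$ whp.

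This load bound and Claim 5 need only $\Theta(\log n)$-wise independence [18]. The hash functions and ranks can therefore be generated from short broadcast seeds.

*Proof of Theorem 1.* Each client finds its hub and class locally. Group sizes are found by aggregation, and each scout is selected as the member with the least of fresh random priorities. None of the choices in Algorithm 1 depends on the placement.

Next we store each touching pair $(Z,i)$ on exactly one machine, together with the list of scouts of $Z$ whose balls contain $i$.

- **Classes with $2^q\ge k$.** By Claim 5 there are $\tilde O(n/k)$ scouts. Their names, groups and group sizes are spread over the machines and then broadcast. The host of $i$ knows all costs $c_{ij}$, so it computes and stores the pairs involving $i$.
- **Classes with $2^q<k$.** Each scout sends its ball to the proxy of its group, which stores the pairs. There are $\tilde O(n)$ words in total, and $\tilde O(k)$ for any one client or group. The random placement and the hashing give each machine a load of $\tilde O(X)$ whp.

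In both cases, the pairs on one machine mention only $\tilde O(X)$ distinct groups, tokens and facilities. Each iteration of Step 4, and each of Steps 5 and 6, is now a constant number of aggregations keyed by facilities and groups.

To find $I$, run Luby's algorithm [12] on the tight facilities, with two facilities adjacent if they share a token. Each remaining facility draws a priority, and each token computes the least priority among the remaining facilities it was offered to. A facility joins $I$ if it wins at all its tokens. Facilities sharing a token with a winner record it as their representative and drop out. Whp this ends after $O(\log n)$ iterations, each a constant number of aggregations. Candidates reach the clients in the same way.

In total there are polylogarithmically many steps of $\tilde O(n/k^2)$ rounds each. Rescaling $\varepsilon$ completes the proof. ∎

### 3.2 Optimality of the Running Time

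The following bound uses the standard single-machine information argument [9, 14].

**Lemma 9.** *For $k\le\sqrt n$, approximating any of the three problems within a factor $\alpha\le n^{O(1)}$ with probability $2/3$ needs $\Omega(n/(Bk^2))$ rounds, with an explicit or implicit metric.*

*Proof.* Take $n/2$ gadgets, each with two facilities and two clients at mutual distance 1. In each gadget, a uniformly random one of the two facilities is free. The other opening costs, the penalties and the distances between gadgets equal $\lceil\alpha n\rceil+1$. For Robust FacLoc, all clients must be assigned.

Every client must then identify the free facility of its gadget. Whp, some machine hosts clients from $\Omega(n/k)$ gadgets whose facilities are both elsewhere. It must learn $\Omega(n/k)$ independent random bits, and it receives $O(kB)$ bits per round. ∎

## 4 A Lower Bound for Finding Key Edges

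Theorems 2 and 3 both follow from a lower bound for one search problem. The notation in this section is independent of Sections 2 and 3.

Fix constants $0<\eta\le1/40$ and $0<\delta<1$, on which hidden constants may depend. Assume that $n$ is large, that $k$ divides $n$, and that $\log^{40}n\le k=O(\sqrt n/\log^2n)$. Put

$$N=\frac nk,\qquad\sigma=\frac\eta{20},\qquad D=\frac{k^{1/4}}{\ln^4n},\qquad\rho=\frac Dk,\qquad\theta_0=\frac1{\eta\sigma D}.$$

### 4.1 The Input Distribution

Divide the points into $N$ *cells*, each with $k$ facilities and $k$ clients. Every point independently receives a *type*.

- Facility $i$ is *cheap* with probability $\sigma$, and then $x_i=1$. Otherwise $x_i=-\sigma/(1-\sigma)$.
- Client $j$ is *needy* with probability $1-\eta$, and then $x_j=1$. Otherwise $x_j=-(1-\eta)/\eta$.

For every facility $i$ and client $j$,

$$\mathbb Ex_i=\mathbb Ex_j=0,\qquad\|x_i\|_2\|x_j\|_2\le\tfrac14,\qquad-1/\eta\le x_ix_j\le1. \tag{2}$$

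A *slot* is a facility–client pair within a cell. Given the types and a parameter $\theta\in[0,1]$, each slot is independently an edge with probability

$$q_\theta(i,j)=\rho\big(1-(1-\theta)x_ix_j\big)\in[\rho\theta,\,2\rho/\eta].$$

A slot or edge is *key* if its facility is cheap and its client is needy. A key slot has $q_\theta=\rho\theta$. The input is drawn with $\theta=\theta_0$, so a needy client has $1/\eta$ cheap neighbors in expectation, among $\Theta(D)$ neighbors.

In the problem **KeyEdges**, each machine knows the placement, the types of its own points and their incident edges. It also gets a *hint* of $O(N\log n)$ bits, which may be any fixed function of the placement and all the types. Each needy client must output either nothing or a cheap neighbor, and at least $\delta n$ of them must output a neighbor.

**Theorem 10.** *Solving KeyEdges with probability $1/2$ needs $\Omega\big(n/(Bk^{31/16}\log n)\big)$ rounds, even with shared randomness.*

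The proof uses the parameters

$$h=\Big\lfloor\frac{\delta N}{2k}\Big\rfloor,\quad\beta=\frac{\delta\eta}7,\quad T=\Big\lfloor\frac{\beta h}{90\,\theta_0^{1/4}}\Big\rfloor,\quad\kappa=\frac h{30\sqrt{\theta_0}},\quad\lambda=\frac{\beta h}{10T}.$$

They satisfy

$$h=\Omega(\log^4n),\qquad T=\omega(h\log n),\qquad\kappa\ge h,\qquad\frac{3T}{\lambda\kappa}\le\frac\beta9. \tag{3}$$

Also $T=\Theta(n/(k^{31/16}\log n))$. Suppose for a contradiction that an algorithm uses at most $cT/B$ rounds, for a small constant $c$. We first put it in a convenient form.

By Chernoff bounds, the following hold with probability $1-o(1)$.

- **(E1)** Each machine hosts at most $\ln n$ points of each cell.
- **(E2)** Each machine is incident to at most $ND\ln^2n$ edges.
- **(E3)** There are at most $3N/(\eta k)$ key edges between any two machines, or inside any one machine.

For (E3), the mean is at most $2N/(\eta k)$, and $N/k=\Omega(\log^4n)$. The cells contribute independently, and under (E1) their contributions are unchanged by truncation at $\ln^2n$.

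By averaging, fix the coins and a placement satisfying (E1) such that, with probability at least $2/5$, the algorithm succeeds and (E2) and (E3) hold. From now on, $x_a$ denotes the vector of types on machine $a$.

Add a final step to the algorithm. Machine $b$ sends machine $a$ the list of edges $(i,j)$ of its input for which its client $j$ outputs a facility $i$ on $a$, truncated to $2h$ entries. After padding, every directed link carries exactly $T$ bits on a fixed schedule.

A *transcript* $\pi$ is any assignment of $T$ bits to each directed link. Given the types, a pair of machines is *productive* in $\pi$ if its two lists contain at least $2h$ distinct key slots. In a successful run satisfying (E3), the number $P$ of productive pairs obeys

$$\delta n\le k^2h+(P+k)\cdot\frac{3N}{\eta k}.$$

Since $k^2h\le\delta n/2$, this gives $P\ge\beta k^2$. Let $\mathcal S$ be the set of transcripts with at least $\beta k^2$ productive pairs.

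Write the edges known to machine $a$ as $M_a=(M_{ab})_b$. The *block* $M_{ab}$ is $a$'s copy of the edges between machines $a$ and $b$. In a real input $M_{ab}=M_{ba}$, but we will also run the machines on inconsistent inputs. Where the original algorithm is undefined, we extend it arbitrarily.

Define $f_a(\pi,M_a)\in\{0,1\}$ to be 1 exactly when both of the following hold.

- $M_a$ has at most $ND\ln^2n$ edges.
- The outgoing bits of $a$ in $\pi$ are those it would send, given its input and its incoming bits in $\pi$.

By averaging again, with probability at least $1/5$ over the types,

$$\sum_{\pi\in\mathcal S}\mathbb E_M\prod_af_a(\pi,M_a)\ge\tfrac14. \tag{4}$$

### 4.2 Three Lemmas

For a set $Y$ of slots between two machines, let $w_\theta(Y)$ be the probability, at parameter $\theta$, that $Y$ is their block. This is a polynomial in $\theta$, so it is also defined for complex $\theta$.

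**Lemma 11.** *Let $a\ne b$ be machines, and let $\varphi(x_a,Y)$ and $\psi(x_b,Y)$ be arbitrary functions with values in $[0,1]$. Put*

$$P(\theta)=\sum_Yw_\theta(Y)\,\varphi(x_a,Y)\,\psi(x_b,Y).$$

*Over the random types, $\Pr\big[\max_{|\theta|\le1}|P(\theta)|>e^\kappa\big]\le e^{-u}$, where $u=\Omega\big(N/(D\log^4n)\big)$.*

*Proof.* Let $\bar q=4\rho/\eta$, $A=16\bar q^2N\ln^4n$ and $r=\lfloor\kappa/(2A)\rfloor$. Since $\kappa=\Theta(N\sqrt D/k)$, we have $r=\Theta\big(k/(D^{3/2}\log^4n)\big)$. In particular $r\ge1$ and $r\bar q\ln^2n=o(1)$.

Fix $\theta$ with $|\theta|=2$, so that $|q_\theta|\le\bar q$. Expand $|P(\theta)|^{2r}=P(\theta)^rP(\bar\theta)^r$ as a sum over tuples $(Y_1,\dots,Y_{2r})$. Each term is the product of a $[0,1]$-valued function of $x_a$, a $[0,1]$-valued function of $x_b$, and one kernel for each cell. The kernel of a cell depends only on the types of $a$ and $b$ in that cell.

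View each kernel as an operator between the $L^2$ spaces of these two type vectors. The cells are independent, and operator norms multiply under tensor products. So the expectation of a term is at most the product of the norms of its kernels, in absolute value.

By (E1), one cell has $\ell\le2r\ln^2n$ copies of slots in the tuple. Let $q_1,\dots,q_\ell$ be their weights. The possible kernels of the cell are

$$K_J=\prod_{t\in J}q_t\prod_{t\notin J}(1-q_t),\qquad J\subseteq[\ell].$$

Summing over tuples gives $\mathbb E|P(\theta)|^{2r}\le\prod_{\text{cells}}\sum_J\|K_J\|$.

Expand each $K_J$ into monomials in the $q_t$. The parts of degree at most one are $1-\sum_tq_t$ for $J=\emptyset$, and $q_t$ for $J=\{t\}$. The constant kernel 1 preserves constants and annihilates functions of mean zero. By (2), a kernel $(1-\theta)x_ix_j$ annihilates constants, has a range of mean-zero functions, and has norm at most $3/4$. The same is true with $\bar\theta$. Therefore

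$$\|q_t\|=\rho,\qquad\Big\|1-\sum_tq_t\Big\|\le\max\{1-\ell\rho,\ \tfrac34\ell\rho\}=1-\ell\rho .$$

These norms sum to at most 1. The monomials of higher degree, over all $J$, have total supremum norm at most $(1+2\bar q)^\ell-1-2\ell\bar q\le(2\ell\bar q)^2$. It follows that $\mathbb E|P(\theta)|^{2r}\le e^{r^2A}$.

By Cauchy's formula, $\max_{|\theta|\le1}|P|$ is at most twice the mean of $|P|$ on the circle $|\theta|=2$. Jensen's and Markov's inequalities now bound the probability in the lemma by $2^{2r}e^{r^2A-2r\kappa}\le e^{-r\kappa}$. Take $u=r\kappa$. ∎

In a protocol, the function a machine applies depends on what it has heard, and hence on the types of other machines. The next lemma handles this by allowing arbitrary advice.

**Lemma 12.** *Let $x_1,\dots,x_k$ be independent, with $k\ge4$. Each $a$ is given advice $z_a$, and $U_a=(x_a,z_a)$ ranges over at most $e^S$ values. For each pair $a\ne b$, some values of $(U_a,U_b)$ are declared wild. Suppose that a pair is wild with probability at most $e^{-u}$ whenever $z_a$ is a function of $x_a$ and $z_b$ is a function of $x_b$.*

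*Then, except with probability $e^{-k}$ over $x$, every choice of $(z_1,\dots,z_k)$ makes at most a fraction $(6S/\sqrt k+5)/u$ of the pairs wild.*

*Proof.* Suppose that the exceptional set of vectors $x$ has probability greater than $e^{-k}$. Draw $x$ conditioned on this set, and let $z=z(x)$ be advice that exceeds the stated fraction.

Let $m=\lfloor\sqrt k\rfloor$, and independently choose distinct random indices $a,c_1,\dots,c_m$. All information quantities below are averaged over these indices. By the chain rule,

$$\sum_{t=1}^mI(U_a;U_{c_t}\mid U_{c_1},\dots,U_{c_{t-1}})\le S .$$

So for some $t$, with $b=c_t$ and $R=\{c_1,\dots,c_{t-1}\}$, we have $I(U_a;U_b\mid U_R)\le S/m$.

The law of $x$ given $U_R$ has expected Kullback–Leibler divergence at most $k+mS$ from the original product law. Divergence from a product law is at least the sum of the divergences of the marginals. Given $R$, each of $a$ and $b$ is uniform over at least $k/2$ indices. So each of $x_a$ and $x_b$ has expected divergence at most $2+2mS/k$.

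Given $U_R$, define a reference law as follows. Draw $x_a$ from its original law, and then $z_a$ from its conditional law given $(x_a,U_R)$, chosen arbitrarily where undefined. Do the same independently for $b$. This is a mixture of advice rules allowed in the hypothesis, so it is wild with probability at most $e^{-u}$.

The expected divergence of $(U_a,U_b)$ from the reference law is the sum of the three quantities bounded above. It is at most $6S/\sqrt k+4$. By data processing, it is also at least $u\Pr[\text{wild}]-\ln2$. Thus $\Pr[\text{wild}]\le(6S/\sqrt k+5)/u$. Since $\{a,b\}$ is a uniform pair independent of $x$, this contradicts the choice of $z$. ∎

**Lemma 13.** *Let $G$ be a polynomial divisible by $\theta^{2h}$. Suppose that $|G|\le A$ on $[0,1]$ and $|G|\le Ae^K$ on the unit disc, where $K\ge0$. If $0<\theta_0<e^{-2}$, then $|G(\theta_0)|\le A\exp\big(2eK\sqrt{\theta_0}-4h\big)$.*

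*Proof.* Let $H(z)=G(z^2)$, so that $|H|\le A$ on $[-1,1]$. On the upper half-disc, the function $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is bounded and harmonic. It equals 0 on the diameter and 1 on the arc, and $\omega(z)\le\frac4\pi\arctan|z|\le2|z|$.

Since $\ln|H|$ is subharmonic, $|H(z)|\le Ae^{K\omega(z)}\le Ae^{2K|z|}$. The last bound holds on the whole disc because $H$ is even. Apply the maximum principle to $H(z)/z^{4h}$ on the disc of radius $e\sqrt{\theta_0}$, and evaluate at $z=\sqrt{\theta_0}$. ∎

### 4.3 Smoothing the Protocol

We would like to fix everything except one block and apply these lemmas. The obstacle is that a machine may have sent a long hash of all its edges, so that its other blocks determine the remaining one. We remove this dependence by deleting a few machines and averaging over their edges.

A *configuration* $(Q,s)$ consists of a set $Q$ of deleted machines and a *state* for every pair of distinct machines. Given the types, the blocks of different pairs are drawn independently according to their states.

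- **Normal:** $M_{ab}=M_{ba}$ is drawn from $w_{\theta_0}$.
- **Mixed:** $M_{ab}=M_{ba}$ is drawn from $\int_0^1w_\theta\,d\theta$.
- **Cut:** $M_{ab}$ and $M_{ba}$ are drawn independently from $w_{\theta_0}$.

The internal blocks $M_{aa}$ keep their original law. Let $|s|$ be the number of pairs that are not normal, and let $\mathbb E_{ab}$ denote averaging over $M_{ab}$ alone, under its marginal law. For $a\notin Q$, let $\bar f_a$ be the average of $f_a$ over the blocks $M_{ac}$ with $c\in Q$. Define

$$g_a=\bar f_a^{\,1-\lambda},\qquad W(Q,s)=\sum_{\pi\in\mathcal S}\mathbb E_M\prod_{a\notin Q}g_a .$$

Now fix $(\pi,M)$ and distinct $a,b\notin Q$. Let $\tau_{ab}$ be $e^\kappa\,\mathbb E_{ab}g_a$ rounded up to an integer power of $e$, or 0 if this expectation is 0. Regard $g_a$ as a function of the block $M_{ab}=Y$, with everything else fixed, and set

$$\varphi_{ab}(Y)=\begin{cases}g_a/\tau_{ab}&\text{if }0<g_a\le\tau_{ab},\\0&\text{otherwise,}\end{cases}\qquad P_{ab}(\theta)=\sum_Yw_\theta(Y)\,\varphi_{ab}(Y)\,\varphi_{ba}(Y).$$

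Call the pair *tame* if $|P_{ab}|\le e^\kappa$ on the unit disc. Tameness does not depend on the values of $M_{ab}$ and $M_{ba}$.

**Lemma 14.** *With probability $1-o(1)$ over the types, the following holds. For every configuration and every $(\pi,M)$ with $\prod_{a\notin Q}g_a>0$, at most $\beta k^2/9$ pairs outside $Q$ are not tame.*

*Proof.* Fix $Q$ and the types on the machines of $Q$. For $a\notin Q$, all the functions $\varphi_{ab}$ are determined by $x_a$ and the following advice:

- the hint of $a$, and the $O(kT)=O(ND)$ bits on its links;
- the blocks $M_{ab}$ with $b\notin Q$, which contain at most $ND\ln^2n$ edges because $g_a>0$;
- the states of the pairs containing $a$, and the thresholds $\tau_{ab}$.

In any configuration, every value of $M_a$ has probability at least $2^{-k}n^{-n^2}\ge e^{-n^3}$. So a nonzero $\mathbb E_{ab}g_a$ lies in $[e^{-n^3},1]$, and each threshold takes $O(\log n)$ bits. Thus $x_a$ and the advice range over at most $e^S$ values, with $S=O(ND\log^3n)$.

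Declare a pair outside $Q$ wild if it is not tame, and declare no other pair wild. Lemma 11 gives the hypothesis of Lemma 12. Except with probability $e^{-k}$, the fraction of wild pairs is therefore at most

$$\frac{6S/\sqrt k+5}u=O\Big(\frac{D^2\log^7n}{\sqrt k}\Big)=o(1).$$

Take a union bound over the $2^k$ choices of $Q$. ∎

Fix types that satisfy both (4) and the conclusion of Lemma 14. Among the finitely many configurations, choose $(Q,s)$ to maximize

$$W(Q,s)\cdot\exp\big(-2kT|Q|-h|s|\big). \tag{5}$$

Write $W=W(Q,s)$. Let $\mu$ be the probability law on pairs $(\pi,M)$ with $\pi\in\mathcal S$ that is proportional to $\Pr[M]\prod_{a\notin Q}g_a$.

**Lemma 15.** *At most $\beta k^2/9$ pairs meet $Q$ or are not normal.*

*Proof.* Fix all inputs, consistent or not. Once the outgoing bits of the machines in $Q$ are chosen, the conditions $f_a=1$ for $a\notin Q$ determine all other bits, round by round. Hence $\sum_\pi\prod_{a\notin Q}f_a\le2^{kT|Q|}$.

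The blocks averaged in different functions $\bar f_a$ are independent. So also $\sum_\pi\mathbb E\prod_{a\notin Q}\bar f_a\le2^{kT|Q|}$. There are at most $2^{k^2T}$ transcripts, and Hölder's inequality gives

$$W\le\exp\big(\lambda k^2T+kT|Q|\big).$$

By (4), the value of (5) is at least $1/4$. Therefore

$$kT|Q|+h|s|\le\lambda k^2T+\ln4\le\beta k^2h/9 .$$

Since $T\ge h$, we get $k|Q|+|s|\le\beta k^2/9$. ∎

For distinct $a,c\notin Q$, say that $a$ has a *spike* at $c$ if $g_a>e^\kappa\,\mathbb E_{ac}g_a$. The exponent $1-\lambda$ makes it profitable to delete a machine at which many others have spikes.

**Lemma 16.** *Under $\mu$, the expected number of spikes is at most $\beta k^2/9$.*

*Proof.* Fix $c\notin Q$, and let $\chi_a$ indicate a spike of $a$ at $c$. Put $g'_a=(\mathbb E_{ac}\bar f_a)^{1-\lambda}$, which is the factor of $a$ in $W(Q\cup\{c\},s)$.

Markov's inequality gives $\mathbb E_{ac}\chi_a\le e^{-\kappa}$. Hölder's inequality then gives $\mathbb E_{ac}[g_a\chi_a]\le e^{-\lambda\kappa}g'_a$ and $\mathbb E_{ac}g_a\le g'_a$. Consequently,

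$$\mathbb E_{ac}\big[g_ae^{\lambda\kappa\chi_a}\big]\le2g'_a .$$

Drop the factor $g_c\le1$. The blocks $M_{ac}$ are independent, and each now appears in only one factor. Hence

$$W\cdot\mathbb E_\mu\exp\Big(\lambda\kappa\sum_a\chi_a\Big)\le\sum_{\pi\in\mathcal S}\mathbb E\prod_{a\notin Q\cup\{c\}}g_ae^{\lambda\kappa\chi_a}\le2^k\,W(Q\cup\{c\},s)\le e^{3kT}W .$$

The last step uses the maximality of (5). By Jensen's inequality and (3), $\mathbb E_\mu\sum_a\chi_a\le3kT/(\lambda\kappa)\le\beta k/9$. Sum over $c$. ∎

### 4.4 Completing the Proof

*Proof of Theorem 10.* Every transcript in $\mathcal S$ has at least $\beta k^2$ productive pairs. Lemmas 14, 15 and 16 each exclude at most $\beta k^2/9$ pairs in expectation, and there are fewer than $k^2/2$ pairs in all. So some normal pair $\{a,b\}$ outside $Q$ has the following property: with $\mu$-probability at least $\beta$, it is productive, it is tame, and neither machine has a spike at the other.

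Let $\chi$ indicate that this pair is productive and tame. Define the polynomial

$$G(\theta)=\frac1W\sum_{\pi\in\mathcal S}\mathbb E\Big[\chi\;\tau_{ab}\tau_{ba}\,P_{ab}(\theta)\prod_{c\notin Q\cup\{a,b\}}g_c\Big],$$

where the expectation is over all blocks other than $M_{ab}$ and $M_{ba}$. Let $W_{\rm cut}$ and $W_{\rm mixed}$ be the values of $W$ after changing the state of this one pair. Such a change alters none of the functions $g_c$, including $g_a$ and $g_b$. By the maximality of (5), both values are at most $e^hW$.

We establish four properties of $G$.

1. **$G(\theta_0)\ge\beta$.** When neither machine has a spike at the other, $\tau_{ab}\varphi_{ab}=g_a$ and $\tau_{ba}\varphi_{ba}=g_b$. All terms of $G(\theta_0)$ are nonnegative.

2. **$\theta^{2h}$ divides $G$.** If $\varphi_{ab}(Y)\varphi_{ba}(Y)\ne0$, then $Y$ contains every slot in the pair's two lists, because a machine lists only edges of its own input. If $\chi=1$, these include $2h$ key slots. Each contributes a factor $\rho\theta$ to $w_\theta(Y)$.

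3. **$|G|\le e^{5\kappa}$ on the unit disc.** Tameness gives $|P_{ab}|\le e^\kappa$, and $\tau_{ab}\tau_{ba}\le e^{2\kappa+2}\,\mathbb E_{ab}g_a\cdot\mathbb E_{ba}g_b$. So $|G|\le e^{3\kappa+2}W_{\rm cut}/W\le e^{3\kappa+2+h}$.

4. **$0\le G\le e^{2h}$ on $[0,1]$.** Since $\tau_{ab}\varphi_{ab}\le g_a$ and $\tau_{ba}\varphi_{ba}\le g_b$, we have $\int_0^1G\le W_{\rm mixed}/W\le e^h$. The degree $d$ of $G$ is at most $n^2$. The Markov brothers' inequality gives $|G'|\le2d^2\max_{[0,1]}G$ on $[0,1]$. So $G$ is at least half its maximum on an interval of length $1/(4d^2)$. Thus $\max_{[0,1]}G\le8n^4e^h\le e^{2h}$.

Apply Lemma 13 with $A=e^{2h}$ and $K=5\kappa$. Since $10e\kappa\sqrt{\theta_0}=eh/3<h$, it gives $G(\theta_0)\le e^{-h}<\beta$. This contradicts Property 1. ∎

## 5 Lower Bounds for Facility Location and Shortest Paths

### 5.1 Facility Location

*Proof of Theorem 2.* For $k<\log^{40}n$, the theorem follows from Lemma 9. Otherwise we may assume that $k$ divides $n$, by placing the leftover points together, far from the rest, with opening cost 0.

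Take an input of KeyEdges with $\eta=\varepsilon/40$ and $\delta=\varepsilon/3$, and build the following instance without communication.

- Set $c_{ij}=1$ if $(i,j)$ is an edge, and $c_{ij}=3$ otherwise. Two facilities, or two clients, are at distance 2. This is a metric.
- Cheap facilities cost 0. All other opening costs and all penalties are $10n$. For Robust FacLoc, every client must be assigned.

For an implicit metric, use the complete bipartite graph with weights $c_{ij}$. It has the same facility–client distances.

A client has no cheap neighbor with probability at most $(1-\sigma\rho\theta_0)^k\le e^{-1/\eta}\le\eta$. The cells are independent. So with probability $1-o(1)$, we have $\mathrm{OPT}\le(1+3\eta)n$, and at most $2\eta n$ clients are not needy.

A $(3-\varepsilon)$-approximate solution then costs at most $(3-\varepsilon+9\eta)n$. It opens only cheap facilities and pays no penalty. It must also assign at least $(\varepsilon-9\eta)n/2$ clients along edges. At least $(\varepsilon-13\eta)n/2\ge\delta n$ of these clients are needy.

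Let each needy client output its facility if that facility is a neighbor. This solves KeyEdges with probability $2/3-o(1)$, and Theorem 10 applies. ∎

### 5.2 Single-Source Distances

*Proof of Theorem 3.* Take an input of KeyEdges with $\eta=1/40$, and give its edges weight 1. Add a source and, for each facility $i$, a relay vertex joined to the source. For a set $X$ of cheap facilities, also join each $i\in X$ to its relay. All new edges have weight 0.

The host of a relay needs the type of its facility, and this is supplied by the hint. Whp each machine hosts $O(N)$ relays, so the hints are short enough. The graph has $3n+1$ vertices, and other sizes are obtained by adding isolated vertices.

A client is at distance 1 from the source if it has a neighbor in $X$, and at distance at least 3 otherwise. If all weights are replaced by 1, these distances become 3 and at least 5. So either algorithm in the theorem tells every client whether it has a neighbor in $X$.

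Now identify neighbors bit by bit, as in [2, Lemma 5]. For each bit position and each value in $\{0,1\}$, run the algorithm with $X$ equal to the set of cheap facilities whose identifiers have that value in that position. All $O(\log n)$ runs are correct whp.

A client has exactly one cheap neighbor if and only if exactly one of the two answers is positive at every position. In that case it reads off the neighbor's identifier. A needy client has exactly one cheap neighbor with probability

$$\frac1\eta\Big(1-\frac1{\eta k}\Big)^{k-1}=\Omega(1).$$

By independence of the cells, these runs solve KeyEdges with probability $1-o(1)$ for some constant $\delta>0$. Theorem 10 gives the bound, with the loss of one more logarithmic factor. ∎

## 6 Conclusion and Open Questions

Let $k=n^c$ with $0<c<1/2$. For explicit-metric FacLoc, with or without penalties, every fixed factor above 3 is attainable in $\tilde O(n/k^2)$ rounds, and no fixed factor below 3 is. The factor exactly 3 is not settled. Three further questions remain.

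The exponent $31/16$ is not claimed to be tight. In particular, do $(1+\varepsilon)$-approximate distances need $\tilde\Omega(n/k)$ rounds, matching the algorithm of [2]?

For Robust FacLoc, this paper proves only lower bounds. The sampling error of Algorithm 1 is proportional to the number of active clients, which is too coarse when an exact number of clients must be assigned. Is the threshold for this problem also 3?

For implicit metrics, Theorem 2 leaves open whether some larger constant factor is attainable in $\tilde O(n/k^2)$ rounds.
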